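# Two-Part Codes with Arbitrary Luckiness for Multivariate Normal Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized maximum likelihood with luckiness (LNML) of the $m$-dimensional normal family has a closed form when the luckiness is conjugate. Any other luckiness can be handled by a two-part code, which names a conjugate LNML from a list and then encodes the data with it. We determine the sample sizes $n$ for which the resulting bound on the minimax regret is sharp. The loss is bounded for $n\ge m$ and of lower order for $n\in\{m-1,m-2\}$. For $n\le m-3$ it can be a fixed fraction of the regret. The critical case $n=m-2$ rests on an extension of the three-dimensional Kakeya estimate of Wang and Zahl to Cartesian powers of ellipsoids.

## 1 Introduction

Miyaguchi [1] computed the LNML of the $m$-dimensional normal family for conjugate luckiness. His formula holds at every sample size $n$, including the range $n\le m$ where no maximum likelihood estimate exists. We ask whether these closed forms suffice for all other luckiness functions. Suppose that we cut the parameter space into pieces, use a conjugate LNML on each piece, and pay for naming the piece. Do we recover the minimax regret?

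To first order, the answer is yes exactly when $n\ge m-2$. Let $L$ be the logarithm of the ratio between the largest and smallest scales in the model. The regret of the whole model has order $L$. The worst-case loss, for fixed $m$ and $n$, is as follows.

| Sample size | $n\ge m$ | $n=m-1$ | $n=m-2$ | $n\le m-3$ |
|---|---|---|---|---|
| Loss | $O(1)$ | order $\log L$ | unbounded, but $o(L)$ | order $L$ |

Two-part codes and covering bounds on regret are classical [4, 5]. Rissanen's formula [6] treats a fixed model as $n\to\infty$. Mourtada [7] characterized the regret of every set of normal distributions with a common known covariance, up to universal factors. We know of no earlier description for arbitrary sets of means and covariances at small $n$, where the overlap of thin ellipsoids decides the regret.

We use two theorems without proof: the tube estimate of Wang and Zahl [8] and the projection estimate of Nazarov, Peres and Volberg [10]. Lai, Pang, Sethi and Wang [9] have extended the first to unions of thickened codimension-two planes. We need a different extension, to unions of $n$-th Cartesian powers, and derive it directly from [8].

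Section 2 defines the codes and reduces the question to geometry. Section 3 proves the geometric estimate. Section 4 contains the main theorems, and Section 5 discusses their scope.

## 2 NML with Luckiness (LNML) and Two-Part Codes

Let $f_\theta(x^n)$ be the density of $n$ independent observations from the normal distribution on $\mathbb R^m$ with parameter $\theta=(\mu,\Sigma)$. A *luckiness* is a nonzero function $\pi(\theta)\ge0$. Its *capacity* is
$$C_n(\pi)=\int\sup_\theta\pi(\theta)f_\theta(x^n)\,dx^n .$$
When this is finite, the LNML is the normalized integrand, and $\log C_n(\pi)$ is the minimax value of the tilted regret $\log(\pi(\theta)f_\theta/q)$ over densities $q$ [2, 3]. Indicator functions give the ordinary NML of a submodel.

For hyperparameters $h=(\nu,\mu_0,\Sigma_0,\rho^2)$ with $\nu>m-1$, the conjugate LNML of [1] is
$$\bar p_h(x^n)\propto\det\Big(\nu\Sigma_0+\sum_{i}(x_i-\mu_0)(x_i-\mu_0)^\top-\frac{n^2(\bar x-\mu_0)(\bar x-\mu_0)^\top}{n+\rho^2\nu}\Big)^{-\frac{n+\nu}2},$$
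where $\bar x$ is the sample mean. This family is closed under affine changes of the data. As a function of $x_n$, each $\bar p_h$ is a multiple of a $t$ density [1, Section 4].

A *catalogue* for $\pi$ is a countable list of pairs $(h_j,u_j)$, with $u_j>0$, such that every $\theta$ is *served* by some $j$, meaning that
$$\pi(\theta)f_\theta(x^n)\le u_j\,\bar p_{h_j}(x^n)\quad\text{for all }x^n .$$
Spending $\log(\sum_i u_i/u_j)$ nats on $j$ gives a two-part code with tilted regret at most $\log\sum_i u_i$. The *two-part capacity* $T_n(\pi)$ is the infimum of $\sum_ju_j$ over catalogues. Clearly $C_n\le T_n$.

Throughout, $|\cdot|$ applied to a set is volume, $\mathbb B$ is the unit ball, and an ellipsoid is dilated about its centre. The constants $c>0$ and $\Lambda\ge1$, and those implied by $\lesssim$ and $\asymp$, depend only on $m$ and $n$ unless marked. They may change from line to line.

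For a family $\mathcal E$ of open ellipsoids in $\mathbb R^m$, put
$$V_n(\mathcal E)=\Big|\bigcup_{E\in\mathcal E}E^n\Big|,\qquad H_n(\mathcal E)=\inf\sum_j|W_j|^n .$$
The infimum is over countable lists of ellipsoids such that each $E\in\mathcal E$ lies inside a single $W_j$. The content $H_n$ is subadditive, and $H_n/V_n$ is affine invariant. Since $E\subset W$ implies $\Lambda E\subset\Lambda W$, we also have $H_n(\Lambda\mathcal E)\lesssim H_n(\mathcal E)$.

Let $E_\theta$ be the interior of $\mu+\Sigma^{1/2}\mathbb B$, and define
$$\mathcal E_k=\big\{E_\theta:2^k<\pi(\theta)|E_\theta|^{-n}\le2^{k+1}\big\},\qquad S_n(\pi)=\sum_{k\in\mathbb Z}2^kH_n(\mathcal E_k).$$
The *covering sum* $S_n$ involves no integration over samples.

**Lemma 1 (Reduction to ellipsoids).**
$$\sum_k2^kV_n(\mathcal E_k)\lesssim C_n(\pi)\le T_n(\pi)\lesssim S_n(\pi).$$

*Proof.* We have $f_\theta\gtrsim|E_\theta|^{-n}$ on $E_\theta^n$. Summing a geometric series at each $x^n$ gives the first inequality.

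For $W=E_{(\mu_0,\Sigma_0)}$ take $h=(m,\mu_0,\Sigma_0,1)$. We claim that $E_\theta\subset W$ implies $|E_\theta|^nf_\theta\lesssim|W|^n\bar p_h$. By affine invariance, assume that $W$ is the unit ball. Then $|\mu|\le1$ and $\Sigma\preceq I$, so
$$|E_\theta|^nf_\theta(x^n)\lesssim e^{-\sum|x_i|^2/4}\lesssim\Big(1+\sum|x_i|^2\Big)^{-m(n+m)/2}\lesssim\bar p_h(x^n).$$
Giving the weight $\Lambda2^k|W|^n$ to each $W$ in a cover of $\mathcal E_k$ therefore produces a catalogue. ∎

## 3 Unions of Powers of Ellipsoids

We now compare $H_n$ with $V_n$. The first lemma says that $d$ typical points and the volume determine an ellipsoid in $\mathbb R^d$ up to a constant factor.

**Lemma 2 (Cores).** *For $d\le m$, each ellipsoid $E\subset\mathbb R^d$ has a core $G(E)\subset E^d$ of volume at least $|E|^d/2$ with the following property. If $G(E)\cap G(E')\ne\emptyset$ and $|E'|\le2|E|$, then $E'\subset\Lambda E$.*

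*Proof.* For $d=1$ take $G(E)=E$. Otherwise write $x=(t,y)\in\mathbb R^{d-1}\times\mathbb R$, and let $P$ be the projection of $E$ to the $t$ coordinates. Let $G(E)$ consist of the tuples whose projections span a simplex of volume greater than $c|P|$. For small $c$ these make up at least half of $E^d$.

The ellipsoid $E$ lies within vertical distance $\ell\asymp|E|/|P|$ of the graph of an affine function, where $2\ell$ is the length of its central vertical chord. Define $P'$ and $\ell'$ likewise for $E'$. If $x^d$ lies in both cores, then $|P|\asymp|P'|$, and hence $\ell'\lesssim\ell$.

Every point of $P'$ has bounded barycentric coordinates with respect to $t_1,\dots,t_d$. So every point of $E'$ is a bounded affine combination of $x_1,\dots,x_d\in E$ plus a vertical vector of length $O(\ell)$. Such a point lies in $\Lambda E$. ∎

From now on $L=\log(1/\delta)$, and $\delta$ is small in terms of $m$, $n$ and any fixed exponents. A *$\delta$-cell* is a cell of diameter $\delta$ in a cubical grid. Matrix norms are Frobenius norms.

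For a matrix $A$ with $r$ rows, the *box* $[A,K]$ is the set of matrices $A'$ such that every column of $A'-A$ lies in $K$. Here $K\subset\mathbb R^r$ is always a closed centred ellipsoid containing $\delta\mathbb B$.

**Lemma 3 (Segments in a convex set).** *Let $\mathcal B\subset\mathbb R^{r\times2}$ be nonempty. Suppose that a bounded convex set $W\subset\mathbb R^{1+r}$ contains $\{\tau\}\times(B(1,\tau)^\top+\delta\mathbb B)$ for all $B\in\mathcal B$ and $\tau\in\{0,1\}$. Then $\mathcal B$ lies in a box with $|K|\lesssim|W|$.*

*Proof.* By John's theorem, $W$ lies in an ellipsoid of comparable volume. Its extent in $\tau$ is at least $1$, so its central section $K_0$ at constant $\tau$ has $|K_0|\lesssim|W|$. The sections at $\tau=0$ and $\tau=1$ lie in translates of $K_0$. Take $K=2K_0$, centred at the origin. ∎

A *$\delta$-tube* is the $\delta$-neighbourhood of a unit segment. Tubes are *essentially distinct* if no two share more than half their volume.

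**Theorem (Wang–Zahl [8, Corollary 1.10]).** *For every $\epsilon>0$ there is $k$ such that the following holds for all small $\delta$. Let $\mathbb T$ be a set of essentially distinct $\delta$-tubes in the unit ball of $\mathbb R^3$, with at most $N|W|/|T|$ of them in each convex set $W$. If $Y(T)\subset T$ is measurable and $|Y(T)|\ge\eta|T|$ for each $T\in\mathbb T$, then*
$$\Big|\bigcup_{T}Y(T)\Big|\ge\delta^\epsilon\eta^kN^{-1}\sum_T|T|.$$

The next lemma restates this for measures. Grouping by maximal density follows the factoring idea of [8, Section 4].

**Lemma 4 (Grouping).** *Fix $\epsilon>0$ and let $\delta\le s\lesssim1$. Let $\lambda$ be a probability measure on $\mathbb R^{2\times2}$ whose support is finite and has diameter $O(s)$. The support can be partitioned into groups $\Gamma$, each lying in a box $[B_\Gamma,K_\Gamma]$ with $K_\Gamma\subset\Lambda s\mathbb B$, with the following property. If $B\sim\lambda$ has group $\Gamma$ and $e$ is independent and uniform on $S^1$, then*
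$$\lambda\{B':|(B'-B)e|\le\delta\}\le\delta^{2-\epsilon}\lambda(\Gamma)/|K_\Gamma|\tag{1}$$
*except with probability $O(L^{-2})$.*

*Proof.* Translate the support so that it contains $0$. Repeatedly choose a box with $K\subset\Lambda s\mathbb B$ that maximizes the remaining mass in it divided by $|K|$, and remove its points as a group. The densities $d_\Gamma=\lambda(\Gamma)/|K_\Gamma|\le\delta^{-2}$ are nonincreasing.

The groups with $d_\Gamma\le d$ give mass $O(d|K|)$ to every box $[B,K]$. For a box that is too large to be eligible, recentre it at a support point and apply John's theorem to the intersection of $2K$ with a ball of radius $O(s)$. In particular, the groups with $d_\Gamma\le\delta$ have total mass $O(\delta)$. This leaves $O(L)$ dyadic ranges $d/2<d_\Gamma\le d$.

Fix one range. Let $Z$ be the set of its points for which (1) fails on a fraction at least $L^{-2}$ of the directions. It suffices to prove $\lambda(Z)\le\delta^{\epsilon/3}$. By Markov's inequality, the set
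$$U=\big\{(e,y):\lambda\{B':|B'e-y|\le2\delta\}>\delta^{2-\epsilon}d/2\big\}$$
has measure $O(\delta^\epsilon/d)$. It contains $\{e\}\times(Be+\delta\mathbb B)$ whenever $B\in Z$ and (1) fails at $(B,e)$.

Keep each $B\in Z$ independently with probability $c\lambda\{B\}/(d\delta^2)\le1$. Apply Chernoff's bound and a union bound over a net of $\delta^{-O(1)}$ boxes. We obtain a subset of size $\gtrsim\lambda(Z)/(d\delta^2)$ with $O(L|K|/\delta^2)$ points in each box. (If the expected size is $O(1)$, keep a single point instead.) Thinning by a factor $O(L)$ makes the subset $\Lambda\delta$-separated.

After rotating the circle by a multiple of a right angle, a quarter of these points fail on a set of directions $e\parallel(1,\tau)$, $|\tau|\le1$, of measure $\gtrsim L^{-2}$. The map $(e,y)\mapsto(\tau,\sqrt{1+\tau^2}\,y)$ distorts volume boundedly and sends the curve $y=Be$ to the line $y=B(1,\tau)^\top$.

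Shrink space by a constant factor and extend the segments to unit length. This gives essentially distinct tubes of radius $\asymp\delta$, with $N\lesssim L$ by Lemma 3. The image of $U$ occupies a fraction $\gtrsim L^{-2}$ of each tube. The Wang–Zahl theorem with exponent $\epsilon/2$ now yields
$$\delta^\epsilon/d\gtrsim|U|\gtrsim\delta^{\epsilon/2}L^{-O_\epsilon(1)}\lambda(Z)/d,$$
which proves the claim. ∎

The next proposition is the main step. Its hypothesis is not automatically inherited by slices, so Lemma 4 may find a different dense box in each slice. We show that a box responsible for high multiplicity must be shared by many slices, and that the hypothesis forbids this.

**Proposition 5 (Restriction to a hyperplane).** *Fix $\beta\in(0,1)$ and $r\in\{1,2\}$. Put $\kappa=L^2$ if $r=1$ and $\kappa=\delta^{-\beta}$ if $r=2$. Let $\lambda$ be a probability measure on a ball of radius $O(1)$ in $\mathbb R^{r\times(n+1)}$ such that*
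$$\lambda[A,K]\le M|K|^n\quad\text{for every box.}\tag{2}$$
*Then, for all $\xi\in S^n$ outside a set of measure $o(1)$, the set $\{A|_{\xi^\perp}:A\in\operatorname{supp}\lambda\}$ meets $\gtrsim\delta^{-rn}/(\kappa M)$ $\delta$-cells. The $o(1)$ is as $\delta\to0$, uniformly in $\lambda$ and $M$.*

*Proof.* Move the mass of each $\delta$-cell to one support point in it. This changes $M$ by a constant factor, so we may assume that the support is finite. For a support point $A$ and $\xi\in S^n$, define a measure on $\mathbb R^r$ by
$$\phi(K)=\lambda\big\{A':\|(A'-A)|_{\xi^\perp}\|\le2\delta,\ (A'-A)\xi\in K\big\}.$$
Call $(A,\xi)$ *bad* if $\phi(\mathbb R^r)>\kappa M\delta^{rn}$. Let $\sigma$ be the uniform probability on $S^n$.

It suffices to show that bad pairs have $(\lambda\times\sigma)$-measure $o(1)$. Indeed, for most $\xi$ half of the mass is then not bad, and it lies over cells of mass at most $\kappa M\delta^{rn}$.

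For $r=1$ this is Kaufman's argument [12]. By (2),
$$\mathbb E\,\phi(\mathbb R)\lesssim\iint\min\big(1,\delta/\|A-A'\|\big)^n\,d\lambda\,d\lambda\lesssim LM\delta^n,$$
and Markov's inequality applies.

Now let $r=2$, $\gamma=\beta/10$ and $\epsilon=\gamma^2/4$. A *scale* is a number $2^j\delta\lesssim1$ with $j\ge0$. Let $\mathcal K$ contain, for each pair of scales $a\ge b$, the centred ellipses with semi-axes $a,b$ in $a/b$ equally spaced directions. We use two properties of this family. Every centred ellipse $K\supset\delta\mathbb B$ of bounded size lies in a member of $\mathcal K$ that is contained in $\Lambda K$. A point $v\neq0$ lies in $O(a/|v|)$ members of shape $(a,b)$.

*Step 1: few ellipses are popular.* As in Wolff's two-ends argument [13], let $s=s(A,\xi)$ be a scale maximizing $s^{-\gamma}\phi(s\mathbb B)$. Then
$$\phi(s'\mathbb B)\le2(s'/s)^\gamma\phi(s\mathbb B)\quad\text{for all }s'\ge\delta.\tag{3}$$
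Call $K\in\mathcal K$ *popular* for $(A,\xi)$ if $K\subset\Lambda s\mathbb B$ and $\phi(K)\ge\delta^{3\epsilon}\phi(s\mathbb B)$.

If $\delta^\gamma s<\delta$, only $O(L^2\delta^{-\gamma})$ members lie in $\Lambda s\mathbb B$. Otherwise, (3) and $3\epsilon<\gamma^2$ show that a popular ellipse has at least half of its mass outside $\delta^\gamma s\mathbb B$. Each point there lies in $O(L^2\delta^{-\gamma})$ popular ellipses, and $\phi(\Lambda s\mathbb B)\lesssim\phi(s\mathbb B)$.

In both cases the number of popular ellipses is $O(L^2\delta^{-\gamma-3\epsilon})$, hence at most $\delta^{-2\gamma}$. For fixed $A$, the sets $\Xi_K=\{\xi:K\text{ is popular for }(A,\xi)\}$ therefore satisfy
$$\sum_{K\in\mathcal K}\sigma(\Xi_K)\le\delta^{-2\gamma}.\tag{4}$$

*Step 2: a given ellipse is rarely heavy.* Let $\Pi$ be a uniformly random two-dimensional subspace of $\mathbb R^{n+1}$. Call $K\in\mathcal K$ *heavy* for $(A,\Pi)$ if
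$$\lambda\big\{A'\in[A,K]:\|(A'-A)|_{\Pi^\perp}\|\le\delta\big\}\ge\delta^{-\beta/2}M\delta^{2n-2}|K|.\tag{5}$$

Take $D=A'-A\in[0,K]$. Raise the semi-axes of the ellipse $D\mathbb B$ to at least $\delta$, and enclose the result in a comparable $K'\in\mathcal K$. Then $D\in[0,K']$ and $K'\subset\Lambda K$. Generating $\Pi^\perp$ by $n-1$ independent uniform points of $\mathbb B$ shows that
$$\mathbb P\big(\|D|_{\Pi^\perp}\|\le\delta\big)\lesssim(\delta^2/|K'|)^{n-1}.$$
By (2), the mean of the left side of (5) is therefore at most a constant times
$$M\delta^{2n-2}\sum_{K'\subset\Lambda K}|K'|\lesssim L^2M\delta^{2n-2}|K|.$$
The last inequality holds because, for each shape $(a,b)$, the outer parts $\{v\in K':|v|\ge a/2\}$ have bounded overlap. Thus, for all $A$ and $K$,
$$\mathbb P_\Pi(K\text{ is heavy})\lesssim L^2\delta^{\beta/2}.\tag{6}$$

*Step 3: most bad pairs have an ellipse that is both popular and heavy.* Fix $\Pi$ with an orthonormal basis. Let $A\sim\lambda$, let $\xi$ have the uniform law $\sigma_\Pi$ on the unit circle of $\Pi$, and let $e\in\Pi$ be $\xi$ rotated by a right angle.

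For each scale $s$, partition the support into blocks according to the $\delta$-cell of $A|_{\Pi^\perp}$ and the $s$-cell of $A|_\Pi$. Apply Lemma 4 to the conditional law of $A|_\Pi$ in each block, and pull the groups back. Let $Q$ be the block of $A$ and $\Gamma\subset Q$ its group. Let $Y$ be the set of $A'$ for which $A'e$ lies in the same $\delta$-cell as $Ae$.

Except with probability $O(L^{-2})$,
$$\phi(s\mathbb B)\le\delta^{-\epsilon}\lambda(Q\cap Y)\le\delta^{2-2\epsilon}\frac{\lambda(\Gamma)}{|K_\Gamma|}\le\delta^{-3\epsilon}\lambda(\Gamma\cap Y).\tag{7}$$
The middle inequality is (1). The other two follow from Markov's inequality:

- The matrices counted by $\phi(s\mathbb B)$ lie in $O(1)$ cells neighbouring $Q\cap Y$. Hence $\phi(s\mathbb B)/\lambda(Q\cap Y)$ has mean $O(1)$.
- Each group meets $O(|K_\Gamma|/\delta^2)$ of the sets $Y$. Hence $\delta^2\lambda(\Gamma)/(|K_\Gamma|\lambda(\Gamma\cap Y))$ has mean $O(1)$.

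So (7) holds at all scales at once, except with probability $O(1/L)$.

Choose $K_s\in\mathcal K$ containing $4K_\Gamma$ and comparable to it. This ellipse depends on $A$, $\Pi$ and $s$, but not on $\xi$. For $A'\in\Gamma$ we have $(A'-A)\mathbb B\subset2\sqrt2K_\Gamma+\delta\mathbb B\subset K_s$. Consequently $\Gamma\subset[A,K_s]$ and $\lambda(\Gamma\cap Y)\le\phi(K_s)$.

At $s=s(A,\xi)$, (7) now shows that $K_s$ is popular. If $(A,\xi)$ is bad, then (3) and (7) also give
$$\lambda(\Gamma)\gtrsim\delta^{2\epsilon+\gamma-\beta}M\delta^{2n-2}|K_s|,$$
so $K_s$ is heavy.

*Step 4: conclusion.* Given $(A,\Pi)$, there are $O(L)$ ellipses $K_s$. The probability that $\xi\in\Xi_{K_s}$ for some $s$ with $\sigma_\Pi(\Xi_{K_s})<L^{-2}$ is thus $O(1/L)$. Averaging over $\Pi$ makes $\xi$ uniform on $S^n$, so
$$\mathbb P(\text{bad})\le O(1/L)+\max_A\sum_{K\in\mathcal K}\mathbb P_\Pi\big(K\text{ is heavy and }\sigma_\Pi(\Xi_K)\ge L^{-2}\big).$$

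Two independent uniform points of $S^n$ span a uniform $\Pi$. Given $\Pi$, their density with respect to $\sigma_\Pi\times\sigma_\Pi$ is proportional to $|\sin\omega|^{n-1}$, where $\omega$ is the angle between them. This is the Blaschke–Petkantschin identity, used as in Drury [14]. It gives $\sigma(\Xi)^2\gtrsim\mathbb E\,\sigma_\Pi(\Xi)^{n+1}$ for every Borel set $\Xi$.

By (6) and (4), the sum above is therefore at most a constant times
$$\sum_K\min\big\{L^2\delta^{\beta/2},\,L^{2n+2}\sigma(\Xi_K)^2\big\}\le L^{n+2}\delta^{\beta/4}\sum_K\sigma(\Xi_K)\le L^{n+2}\delta^{\beta/20}.$$
This tends to zero. ∎

A family of ellipsoids has *resolution* $\delta$ if its members lie in $2\mathbb B$ and all their semi-axes are at least $\delta$.

**Theorem 6 (Content and volume).** *If $n\ge m$, then $H_n(\mathcal E)\lesssim V_n(\mathcal E)$ for every family $\mathcal E$. If $\mathcal E$ has resolution $\delta\le1/2$, then*
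$$H_n(\mathcal E)\lesssim L^5\,V_n(\mathcal E)\quad(n=m-1),\qquad H_n(\mathcal E)\lesssim_\epsilon\delta^{-\epsilon}V_n(\mathcal E)\quad(n=m-2,\ \epsilon>0).$$

*Proof.* Let $n\ge m$ and $V_n(\mathcal E)<\infty$. Go through the dyadic classes of $|E|$ in decreasing order. In each class, select a maximal subfamily whose sets $G(E)\times E^{n-m}$ are disjoint from each other and from those already selected. By Lemma 2, every member lies in $\Lambda E$ for some selected $E$. Disjointness gives $\sum|\Lambda E|^n\lesssim V_n(\mathcal E)$.

Now let $r=m-n\in\{1,2\}$, with $\kappa$ as in Proposition 5. The trivial bound $H_n\lesssim\delta^{-mn}V_n$ lets us assume that $\delta$ is small. It suffices to prove
$$H_n(\mathcal E)\lesssim\kappa L^3V_n(\Lambda\mathcal E),$$
since we can then apply this to $\Lambda^{-1}\mathcal E$ and take $\beta<\epsilon$. Passing to a $c\delta$-net in Hausdorff distance, we may assume that $\#\mathcal E\le\delta^{-O(1)}$.

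*Localization.* Write $x=(t,y)\in\mathbb R^n\times\mathbb R^r$, and let $P_E$ be the projection of $E$ to $\mathbb R^n$. At the cost of a factor $O(L)$, assume that the volumes $|P_E|$ agree within a factor of $2$.

Select a maximal list $P_1,P_2,\dots$ of projections with disjoint cores. Assign each $E$ to a subfamily $\mathcal E_i$ for which $G(P_E)$ meets $G(P_i)$. Then $P_E\subset\Lambda P_i$ and $P_i\subset\Lambda P_E$. Let $v_i$ be the volume of the part of $\bigcup_{E\in\mathcal E_i}(\Lambda E)^n$ with $t^n\in G(P_i)$. Since $\sum v_i\le V_n(\Lambda\mathcal E)$, it remains to show that
$$H_n(\mathcal E_i)\lesssim\kappa L^2v_i.\tag{8}$$

Change $t$ affinely so that $P_i$ is the unit ball, and put $\tilde t=(1,t^\top)^\top$. Let $K_E\supset\delta\mathbb B$ be the closed central section of $E$ in the $y$ directions, translated to the origin. The centres of the parallel sections lie on a graph $y=A_E\tilde t$, and
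$$E\subset\{t\in\Lambda\mathbb B,\ y\in A_E\tilde t+K_E\},\qquad\{t\in\mathbb B,\ y\in A_E\tilde t+(n+3)K_E\}\subset\Lambda E.\tag{9}$$
The second inclusion also shows that $\|A_E\|\lesssim1$.

*Passing to matrices.* Take a nonempty $\mathcal F\subset\mathcal E_i$. Let $w(W)$ be the fraction of its members contained in $W$, and let $M=\sup w(W)/|W|^n$ over ellipsoids $W$. Let $\lambda$ be the average over $E\in\mathcal F$ of the uniform laws on $[A_E,K_E]$. We claim that $\lambda[A,K]\lesssim LM|K|^n$ for every box.

Suppose that $r=2$. Measure the semi-axes of $K_E$ in the norm whose unit ball is $K$. Raise them to at least $1$ and round them up to powers of two, obtaining $b\le a\lesssim1/\delta$. For given $(a,b)$, the set $K\cup K_E$ lies in one of $O(a/b)$ fixed ellipses $K'$ with $|K'|\lesssim ab|K|$.

If $[A_E,K_E]$ meets $[A,K]$, then (9) places $E$ in the convex set $\{t\in\Lambda\mathbb B,\ y\in A\tilde t+\Lambda K'\}$. For a given $K'$, such $E$ thus form a fraction $O(M(ab|K|)^n)$ of $\mathcal F$. Each of the $n+1$ independent columns lands in the required translate of $K$ with probability $O(1/(ab))$. Therefore
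$$\lambda[A,K]\lesssim\sum_{a,b}\frac ab\,M(ab|K|)^n(ab)^{-n-1}=M|K|^n\sum_{a,b}b^{-2}\lesssim LM|K|^n.$$
For $r=1$ the corresponding sum is $\sum_aM(a|K|)^na^{-n-1}\lesssim M|K|^n$.

*Covering.* Apply Proposition 5 to $\lambda$. For $t^n$ uniform in the $n$-th power of the unit ball, the normal $\xi$ to $\tilde t_1,\dots,\tilde t_n$ has a fixed absolutely continuous law. So on a subset of $G(P_i)$ of volume $\gtrsim1$, this normal is not exceptional and the Gram determinant of the $\tilde t_j$ is $\gtrsim1$.

For such $t^n$, the $\delta$-neighbourhood of $\{A|_{\xi^\perp}:A\in\operatorname{supp}\lambda\}$ has volume $\gtrsim1/(\kappa LM)$. Evaluation at $\tilde t_1,\dots,\tilde t_n$ has Jacobian $\gtrsim1$. By (9), it maps this neighbourhood into the fibre of $\bigcup(\Lambda E)^n$ over $t^n$. Hence $v_i\gtrsim1/(\kappa LM)$, which means that some $W$ satisfies
$$|W|^n\lesssim\kappa Lv_i\,w(W).$$

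Start with $\mathcal F=\mathcal E_i$, remove the members contained in this $W$, and repeat. The successive fractions $w(W)$ sum to at most $1+\log\#\mathcal E_i\lesssim L$. This proves (8). ∎

## 4 Two-Part Codes for Multivariate Normal Distributions

We first construct models on which catalogues are expensive.

**Lemma 7 (Regression models).** *Let $1\le r\le m-n$. Let $\lambda$ be a probability measure on a ball of radius $O(1)$ in $\mathbb R^{r\times2}$, with $\lambda[B,K]\le M|K|$ for every box. For $e\in S^1$, let $\psi(e)$ be $\delta^r$ times the number of $\delta$-cells meeting $\{Be:B\in\operatorname{supp}\lambda\}$. Then there is a set of normal distributions with $|\mu|\le1$ and $c\delta^2I\preceq\Sigma\preceq I$ whose indicator $\pi$ satisfies*
$$T_n(\pi)\gtrsim\frac{\delta^{-rn}}M,\qquad C_n(\pi)\lesssim\delta^{-rn}\min\Big\{\sup\psi,\ \Big(\int_{S^1}\psi\Big)^{1/4}\Big\}.$$

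*Proof.* Write $x=(t,y,z)\in\mathbb R^n\times\mathbb R^r\times\mathbb R^{m-n-r}$. Let $(t,z)$ be standard normal, and given $(t,z)$ let
$$y\sim N(A\tilde t,\delta^2I),\qquad A=(B\ \ F),\quad B\in\operatorname{supp}\lambda,\quad F\in[0,1]^{r\times(n-1)}.$$
Shrinking the data by a constant factor gives the stated bounds on $(\mu,\Sigma)$ and changes neither capacity. We work with the unshrunk model.

*Upper bound on $C_n$.* Put $X=(\tilde t_1,\dots,\tilde t_n)$. Given $t^n$, the integral over $y^n$ of the largest conditional density is at most a constant times the number of $\delta$-cells meeting the set of all $AX$.

Let $w\in\mathbb R^n$ be a unit vector, with random sign, orthogonal to the last $n-1$ rows of $X$. Then $AXw=B\zeta$, where $\zeta$ consists of the first two entries of $Xw$. Counting cells trivially in the other $n-1$ directions gives
$$C_n\lesssim\delta^{-rn}\,\mathbb E\big[\|X\|^{rn}\psi(\zeta/|\zeta|)\big].$$
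This proves the bound by $\sup\psi$.

The vector $w$ is uniform on the sphere, so $\zeta_1=\sum w_i$ satisfies $\mathbb P(|\zeta_1|\le s)\lesssim s$. Also, $\zeta_2$ is standard normal and independent of $\zeta_1$. Given $\zeta_1$, the direction of $\zeta$ therefore has density $O(1/|\zeta_1|)$. Since $\psi\lesssim1$,
$$\mathbb E\,\psi(\zeta/|\zeta|)^2\lesssim\inf_{s>0}\Big(s+s^{-1}\!\int\psi\Big)\lesssim\Big(\int\psi\Big)^{1/2}.$$
The Cauchy–Schwarz inequality gives the second bound.

*Lower bound on $T_n$.* Let $\mathcal S$ be the closed set of pairs $(B,F)$ served by an entry $(h,u)$. The set $U=\{u\bar p_h\ge c\delta^{-rn}\}$ has volume $O(u\delta^{rn})$. For each $A\in\mathcal S$, it contains all samples with $|t_i|\le2$, $|z_i|\le1$ and $|y_i-A\tilde t_i|\le\delta$. Its sections in $x_n$ are convex, being superlevel sets of a $t$ density.

Write $t_i=(\tau_i,t_i')\in\mathbb R\times\mathbb R^{n-1}$. Freeze the following variables, which range over a set of volume $\gtrsim1$:

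- $z_i\in\mathbb B$ for all $i$;
- for $i<n$, $|\tau_i|\le c$ and $t_i'$ within $c$ of the $i$-th basis vector;
- $|t_n'|\le c$.

Then $t_n'=\sum_{i<n}\alpha_it_i'$ with small $\alpha_i$. For each $B$, the affine map $F\mapsto(y_i)_{i<n}=(A\tilde t_i)_{i<n}$ has Jacobian $\asymp1$. In these new coordinates,
$$A\tilde t_n=\sum_{i<n}\alpha_iy_i+BJ\binom1{\tau_n},\qquad J=\begin{pmatrix}1-\sum\alpha_i&0\\-\sum\alpha_i\tau_i&1\end{pmatrix},$$
and $J$ is close to the identity.

Fix $(y_i)_{i<n}$, and let $W$ be the convex section of $U$ in the variables $(\tau_n,y_n)$. By Lemma 3, the matrices $B$ for which the resulting $A$ belongs to $\mathcal S$ lie in a box with $|K|\lesssim|W|$. Their $\lambda$-measure is thus $O(M|W|)$. Integrating over $(y_i)_{i<n}$ and the frozen variables gives
$$(\lambda\times\mathrm{Leb})(\mathcal S)\lesssim M|U|\lesssim M\delta^{rn}u.$$
The sets $\mathcal S$ of a catalogue cover a set of measure $1$, so $\sum u_j\gtrsim\delta^{-rn}/M$. ∎

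We begin with luckiness functions that have a bounded range of scales. Define the worst-case loss
$$\Delta_{m,n}(L)=\sup_\pi\ \log\frac{T_n(\pi)}{C_n(\pi)},$$
where $\pi$ has finite capacity and is supported on $\{|\mu|\le1,\ e^{-2L}I\preceq\Sigma\preceq I\}$.

**Theorem 8 (Arbitrary luckiness).** *Fix $m,n\ge1$ and let $L\to\infty$.*

1. *If $n\ge m$, then $\Delta_{m,n}(L)=O(1)$. In fact $C_n(\pi)\asymp T_n(\pi)\asymp S_n(\pi)$ for every $\pi$, with no restriction on its support.*
2. *If $n=m-1$, then $\Delta_{m,n}(L)\asymp\log L$.*
3. *If $n=m-2$, then $\Delta_{m,n}(L)\gtrsim\log L$ and $\Delta_{m,n}(L)=o(L)$.*
4. *If $n\le m-3$, then $L/8-O(1)\le\Delta_{m,n}(L)\le mnL+O(1)$.*

*Proof.* The upper bounds follow from Lemma 1, with Theorem 6 applied to each $\mathcal E_k$. In the last case use $H_n\lesssim\delta^{-mn}V_n$ instead.

For $n<m$, apply Lemma 7 with $r=1$. Let $\lambda$ be the natural measure on the four-corner Cantor set $\{\sum_{j\ge1}a_j4^{-j}:a_j\in\{0,3\}\}^2$. The mass of a square is at most a constant times its side, so $M\lesssim1$. By [10, Theorem 1], the mean length of the projections of the $k$-th stage of this set is $O(k^{-1/7})$. Taking $4^{-k}\asymp\delta$ gives $\int\psi\lesssim L^{-1/7}$. Hence $T_n/C_n\gtrsim L^{1/28}$, which gives the lower bounds in cases 2 and 3.

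For $n\le m-3$, we use the lines on a quadric in $\mathbb R^4$, a known obstruction in Kakeya problems [11]. Take $r=3$, and let $\lambda$ be the law of
$$B=\begin{pmatrix}a&b\\g&b^2\\-a^2&g-2ab\end{pmatrix},\qquad(a,b,g)\text{ uniform on }[0,1]^3.$$
The point $y=Be$ satisfies $y_1^2=e_2y_2-e_1y_3$. Since $\max(|e_1|,|e_2|)\ge1/\sqrt2$, it lies on a bounded piece of a uniformly Lipschitz graph. Thus $\sup\psi\lesssim\delta$.

Let $K$ have semi-axes $k_1\ge k_2\ge k_3\ge\delta$. We use the following elementary fact. A polynomial of degree at most two, with a nonconstant coefficient of size $\gtrsim1$, takes values in a given interval of length $k$ on a subset of $[0,1]$ of measure $O(\sqrt k)$.

The first column of $B$ lies in a given translate of $K$ with probability $O(k_1k_2)$, by projection to its first two coordinates. This probability is also $O(\sqrt{k_3})$. Indeed, $K$ lies in a slab of width $2k_3$, and the fact applies in one of the variables $a$ and $g$.

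Given $(a,g)$, the constraint on the second column puts $(b,b^2)$ in a strip of width $2k_2$. This has probability $O(\sqrt{k_2})$. Therefore, for every box,
$$\frac{\lambda[B_0,K]}{|K|}\lesssim\min\big\{k_2^{1/2}k_3^{-1},\ k_2^{-3/2}k_3^{-1/2}\big\}\le k_3^{-7/8}\le\delta^{-7/8},$$
where we took the geometric mean with weights $3/4$ and $1/4$. Lemma 7 now gives
$$C_n\lesssim\delta^{1-3n},\qquad T_n/C_n\gtrsim\delta^{-1/8}.\tag{10}$$
This proves case 4. ∎

For ordinary NML, the bound on the range of scales can be removed. The loss is then measured against the regret itself.

**Theorem 9 (Arbitrary submodels).** *The following statement holds if and only if $n\ge m-2$. For every $\epsilon>0$ there is a constant $c_\epsilon=c_\epsilon(m,n)$ such that the indicator $\pi$ of any nonempty set of normal distributions on $\mathbb R^m$ satisfies*
$$\log T_n(\pi)\le(1+\epsilon)\log C_n(\pi)+c_\epsilon .$$
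*The same is true with $S_n$ in place of $T_n$.*

*Proof.* For $n\le m-3$, (10) contradicts the statement with $\epsilon=1/(24n)$. The case $n\ge m$ is part of Theorem 8. So let $n\in\{m-1,m-2\}$ and $C_n<\infty$.

The volumes in $\mathcal E_k$ agree within a factor of $2$. Choose a maximal subfamily $\mathcal F\subset\mathcal E_k$ with disjoint cores, and let $N=\#\mathcal F$. Lemma 2 gives $H_n(\mathcal E_k)\lesssim H_n(\mathcal F)$. Each core contributes $\gtrsim1$ to $C_m$, so
$$N\lesssim C_m\le C_1^m\le C_n^m.$$
The second inequality bounds the supremum of a product by the product of the suprema. The third follows by integrating out $x_2,\dots,x_n$. By Lemma 1, it now suffices to show that
$$H_n(\mathcal F)\lesssim_\epsilon N^{O(\epsilon)}V_n(\mathcal F).\tag{11}$$

Let $v$ be the least volume in $\mathcal F$. Join $E$ and $E'$ by an edge if $|E\cap E'|\ge v/N^2$. In that case $E'\subset\Lambda N^2E$. To see this, make $E$ the unit ball, and note that an ellipsoid with longest semi-axis $a$ has a fraction $O(1/a)$ of its volume there.

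We split the graph by ball growing [15]. Around any vertex, take the least radius $j$ for which the ball of radius $j+1$ has at most $N^\epsilon$ times as many vertices as the ball of radius $j$. Then $j\le1/\epsilon$. Declare the smaller ball a cluster, delete the larger ball, and continue in the remaining graph.

One such round produces mutually nonadjacent clusters $\mathcal F_i$ containing a fraction at least $N^{-\epsilon}$ of the vertices. Repeating on the unclustered vertices exhausts $\mathcal F$ in $O(N^\epsilon\log2N)$ rounds. Within a round, inclusion–exclusion gives
$$\sum_iV_n(\mathcal F_i)\le V_n(\mathcal F)+N^2(v/N^2)^n\le2V_n(\mathcal F).$$

Each cluster lies in $(\Lambda N^2)^{1/\epsilon}E$ for one of its members $E$, and its members have comparable volumes. An affine map therefore gives it resolution $(\Lambda N^2)^{-O(1/\epsilon)}$. Theorem 6 with exponent $\epsilon^2$ yields $H_n(\mathcal F_i)\lesssim_\epsilon N^{O(\epsilon)}V_n(\mathcal F_i)$. Summing over clusters and rounds proves (11). ∎

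The existence of the LNML has a different threshold.

**Corollary 10 (Existence).** *For $n\ge m$, the LNML exists if and only if $S_n(\pi)<\infty$. For every $n<m$, there is a luckiness whose LNML exists although $T_n(\pi)=S_n(\pi)=\infty$.*

*Proof.* The first claim is Theorem 8(1). For the second, Theorem 8 provides $\pi_j$ with $T_n(\pi_j)\ge j^3C_n(\pi_j)$. Scale them so that $C_n(\pi_j)=j^{-2}$, and take $\pi=\sup_j\pi_j$. Then $C_n(\pi)\le\sum j^{-2}$, while $T_n(\pi)\ge j$ for every $j$. ∎

## 5 Discussion

All the upper bounds use $\nu=m$, the value suggested in [1], together with $\rho=1$. Only $\mu_0$ and $\Sigma_0$ vary over the catalogue. The lower bounds allow every choice of hyperparameters. They use only that $\bar p_h$ has convex superlevel sets in the last observation, so they apply to catalogues of any densities with that property.

A catalogue assigns an entry to each distribution, as covering arguments do. This is what allows the regret to be bounded from the parameter space. Our lower bounds do not apply to arbitrary mixtures, in which different components may dominate one distribution on different samples.

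The use of Kakeya theory in Theorem 6 is unavoidable. For $(m,n)=(3,1)$, a family of tubes with $O(|W|/|T|)$ members in each convex set $W$ has content $\gtrsim\sum|T|$. The theorem then gives back the Wang–Zahl bound on the volume of their union.

The constants depend on $m$ and $n$, and we have not optimized them. Two quantities remain undetermined: the exact order of $\Delta_{m,m-2}(L)$, and the best coefficient of $L$ when $n\le m-3$.
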